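# Terminal Lyapunov Exponents of OT Flow Matching at Every Batch Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how Optimal Transport Conditional Flow Matching (OT-CFM) responds to perturbations when the data lie on an $m$-dimensional manifold in $\mathbb R^d$. Fukumizu et al. showed that the terminal Lyapunov exponents are $0$ along the manifold and $-1$ normal to it. Their theorem treats only the population OT coupling, and it assumes that the unknown Brenier potential is partly smooth and nondegenerate. We remove both restrictions. For a class of sources containing the Gaussians, any density on a $C^{1,1}$ manifold, and every batch size $B\in\{1,2,\dots,\infty\}$, almost every trajectory has exponent $0$ with multiplicity $m$ and exponent $-1$ with multiplicity $d-m$.

Finite batches and population OT differ in two respects. First, for finite $B$ the Jacobian of the denoiser converges to an explicit projection onto the tangent space, which can be oblique for every $2\le B<\infty$. Second, any $C^{1,\alpha}$ manifold suffices for finite $B$, whereas the population result holds if and only if the target is $C^2$-rectifiable. Consequently, the exponents can be discontinuous at $B=\infty$.

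## 1 Introduction

Flow matching (FM) [1, 13, 14] generates data with an ODE that carries a source distribution $P_0$ to a target distribution $P_1$. To learn the vector field, one draws $(Z,Y)$ from a coupling of $P_0$ and $P_1$ and regresses $Y-Z$ on $(1-t)Z+tY$. The exact regression function is
$$
v_t(x)=\frac{Q_t(x)-x}{1-t},\qquad Q_t(x):=\mathbb E[\,Y\mid (1-t)Z+tY=x\,], \tag{1}
$$
and $Q_t$ is called the *denoiser*. OT-CFM [16, 17] obtains the coupling by solving OT problems between batches of size $B$. The case $B=1$ is the independent coupling, and we write $B=\infty$ for the population OT coupling.

When the data lie on a manifold, one would like perturbations of a trajectory to move the generated sample only along that manifold. Fukumizu et al. [9, Theorem 3.2] made this precise for $B=\infty$. In the time $\tau=-\log(1-t)$, normal perturbations have Lyapunov exponent $-1$ and tangent perturbations have exponent $0$.

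Their theorem leaves two questions open. The first concerns its hypotheses. Besides a $C^2$ manifold, it requires partial smoothness (PS) and nondegeneracy (ND) of the Brenier potential. In particular, the potential must be $C^2$ along the manifold, which the manifold hypothesis does not imply.

The second concerns the finite batches used in practice. The minibatch result [9, Theorem 4.1] compares trajectories on $[0,c]$ with $c<1$, so it controls neither derivatives nor the terminal regime. The evidence given there for the minibatch exponents is numerical.

This paper answers both questions. Its contributions are the following.

- We prove the Lyapunov theorem for almost every trajectory **at every batch size, with no assumption on the potential and no regularity of the data density** (Theorem 3.3). Both exact and entropic minibatch OT are covered.
- For exact minibatch OT and positive Hölder densities, we show that the generating map is a $C^1$ submersion into the manifold on an open set of full measure (Theorem 3.4).
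- We compute the limiting contracted subspace for finite $B$, and show that it need not be the normal space (Propositions 3.2 and 4.1).
- For $B=\infty$ we give a necessary and sufficient condition on the target (Theorem 4.2). It shows that $C^{1,1}$ cannot be replaced by $C^{1,\alpha}$ for any $\alpha<1$ (Corollary 4.3).

As in [9, Theorem 3.2], the object of study is the exact field (1), rather than a trained network.

## 2 Formulation of OT-CFM at Finite and Infinite Batch Size

Throughout, $P_0$ and $P_1$ have finite second moments on $\mathbb R^d$, and $P_0$ has a Lebesgue density $p_0$. With $t=1-e^{-\tau}$, the generating ODE is
$$
\frac{dx}{d\tau}=Q_t(x)-x. \tag{2}
$$
Its flow from $\tau_0$ to $\tau$ is $\Phi_{\tau,\tau_0}$. We write $x_t$ for a trajectory, $x_1$ for its endpoint, and $t_0=1-e^{-\tau_0}$.

### 2.1 Population OT-CFM

Let $S=\nabla\Psi$ be the Brenier map from $P_0$ to $P_1$, where $\Psi$ is proper, lower semicontinuous and convex. Put $\phi=\Psi^*$. The denoiser has the proximal form $Q_t(x)=\operatorname{prox}_{\frac{1-t}{t}\phi}(x/t)$ [9, Lemma 2.1].

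Equivalently, $Q_t(x)$ is the unique $y$ for which $x=(1-t)z+ty$ with $y\in\partial\Psi(z)$. This map is $1/t$-Lipschitz, and the segment from $z$ to $y$ solves (2). Hence, for $\tau_0>0$,
$$
\Phi_{\tau,\tau_0}(x)=\frac{1-t}{1-t_0}\,x+\frac{t-t_0}{1-t_0}\,Q_{t_0}(x). \tag{3}
$$
The trajectory from $x_0\sim P_0$ is $x_t=(1-t)x_0+tS(x_0)$.

### 2.2 Minibatch OT-CFM and the density of its coupling

A *batch rule* is a Borel map $G$ from pairs of batches $(z_i)_{i\le B},(y_j)_{j\le B}$ to doubly stochastic $B\times B$ matrices. We require $G$ to be unchanged when all $z_i$ are translated by the same vector.

Such a translation only adds row and column constants to the cost matrix $\|z_i-y_j\|^2$. Therefore exact OT, with ties broken by a fixed ordering of permutations, is a batch rule. So is entropic OT with a fixed regularization parameter.

Training on independent batches $Z_i\sim P_0$, $Y_j\sim P_1$ uses the *expected batch plan* [5, 16]
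$$
\bar\pi_B:=\mathbb E\Big[\frac1B\sum_{i,j}G_{ij}\,\delta_{(Z_i,Y_j)}\Big].
$$
For finite $B$ we use the following condition, which every nondegenerate Gaussian satisfies.

**(S)** $p_0$ is positive and $C^2$, and $\|D^jp_0(z)\|\le C\omega(z)$ for $j=0,1,2$, where $\omega(z):=(1+\|z\|)^{-d-3}$.

An optimal matching is a discontinuous function of the batch. Translation invariance lets us put all derivatives on $p_0$ instead.

**Lemma 2.1.** *Under (S), $\bar\pi_B(dz,dy)=k(z,y)\,dz\,P_1(dy)$, where*
$$
k(z,y)=p_0(z)\int q(u,y)\prod_{l=2}^Bp_0(z+u_l)\,du_2\cdots du_B,\qquad 0\le q\le B. \tag{4}
$$
*For every $y$, $k(\cdot,y)$ is a positive $C^2$ probability density, and $\|D_z^jk(z,y)\|\le C_B\,\omega(z)$ for $j=0,1,2$.*

*Proof.* Let $u^{(i)}$ be the list $(u_2,\dots,u_B)$ with $0$ inserted at position $i$. Let $Y^{(j,y)}$ be a list of $B-1$ independent samples from $P_1$ with $y$ inserted at position $j$. Define
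$$
q(u,y):=\frac1B\sum_{i,j}\mathbb E\,G_{ij}\big(u^{(i)},Y^{(j,y)}\big).
$$
In the $(i,j)$ term of $\bar\pi_B$, condition on $(Z_i,Y_j)=(z,y)$ and subtract $z$ from all source points. This gives (4).

The columns of $G$ sum to one, so $\int k(z,y)\,dz=1$. Thus $q(\cdot,y)$ is not almost everywhere zero, and $k>0$. Finally, (S) permits two differentiations under the integral, and $\int\omega(z+u)\,du$ does not depend on $z$. This gives the bounds. ∎

It follows that
$$
Q_t(x)=\frac{\int y\,k\big(\frac{x-ty}{1-t},y\big)P_1(dy)}{\int k\big(\frac{x-ty}{1-t},y\big)P_1(dy)}
$$
and its $x$-derivative are continuous on $[0,1)\times\mathbb R^d$. The laws $\mu_t$ of $(1-t)Z+tY$ solve the continuity equation for $v_t$, and Jensen's inequality gives
$$
\int_0^1\!\!\int\|v_t\|^2d\mu_t\,dt\le\mathbb E\|Y-Z\|^2. \tag{5}
$$
A narrowly continuous solution with an integrable, locally Lipschitz velocity is transported by its characteristics, which exist for almost every initial point [3, Proposition 8.1.8]. So the trajectory from $x_0\sim P_0$ exists almost surely on $[0,1)$, and $x_t\sim\mu_t$. By (5), it has a limit $x_1\sim P_1$.

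## 3 Terminal Lyapunov Analysis

### 3.1 Exponents and assumptions

The Lyapunov exponent of $v\ne0$ at time $\tau_0$ is
$$
\lambda_{\tau_0}(v):=\lim_{\tau\to\infty}\frac1{\tau-\tau_0}\log\|D\Phi_{\tau,\tau_0}(x_{t_0})v\|.
$$
For $\alpha\in(0,1]$, our assumption on the target is as follows. Here $\mathcal H^m$ is the Hausdorff measure.

**(M$_\alpha$)** $M\subset\mathbb R^d$ is an embedded $C^{1,\alpha}$ submanifold of dimension $1\le m<d$, and $M_0\subset M$ is a Borel set with $P_1|_{M_0}\ll\mathcal H^m$.

The basic case is $M_0=M$, with $P_1$ having a density on $M$. Since $P_1$ is arbitrary outside $M_0$, the results also apply piece by piece to manifolds with boundary and to countable unions of manifolds. The pieces may intersect and may have different dimensions.

We write $T$ and $N$ for the tangent and normal spaces at the point of $M$ under discussion, usually $x_1$. The orthogonal projections onto them are $\Pi_T,\Pi_N$, and $v=v_T+v_N$.

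### 3.2 Sensitivity of the denoiser

**Proposition 3.1.** *Let $B=\infty$ and assume (M$_1$). For $P_0$-almost every $x_0$ with $x_1\in M_0$, there is a positive definite $H:T\to T$ such that, for all $t\in(0,1)$, $Q_t$ is differentiable at $x_t$ and*
$$
DQ_t(x_t)=H_t^{-1}\Pi_T,\qquad H_t:=tI_T+(1-t)H.
$$

This is the Jacobian formula of [9], without (PS) and (ND). It is proved in Appendix A.

For finite $B$ the trajectories are curved, and we have no proximal formula. The relevant object is the mean tangential noise given the normal noise:
$$
b_y(\nu):=\frac{\int_Ta\,k(a+\nu,y)\,da}{\int_Tk(a+\nu,y)\,da}\in T,\qquad y\in M,\ \nu\in N. \tag{6}
$$
By Lemma 2.1, $b_y$ is $C^2$.

**Proposition 3.2.** *Let $B<\infty$ and assume (S) and (M$_\alpha$) for some $\alpha\in(0,1]$. For $P_0$-almost every $x_0$ with $x_1\in M_0$, there is $\nu\in N$ such that, as $t\uparrow1$,*
$$
\frac{x_t-tx_1}{1-t}\to\nu+b_{x_1}(\nu),\qquad DQ_t(x_t)\to\Pi:=\Pi_T-Db_{x_1}(\nu)\,\Pi_N. \tag{7}
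$$
*The law of $(x_1,\nu)$ on $\{x_1\in M_0\}$ equals the law of $(Y,\Pi_{N_YM}Z)$ on $\{Y\in M_0\}$ under $\bar\pi_B$.*

The proof is in Appendix B. The matrix $\Pi$ is a projection onto $T$, with
$$
\ker\Pi=\{v+Db_{x_1}(\nu)v:\ v\in N\}.
$$
For $B=\infty$ we set $\Pi:=\Pi_T$.

### 3.3 The Lyapunov spectrum and stability of the manifold

**Theorem 3.3.** *Assume one of the following:*

- *$B=\infty$ and (M$_1$) holds;*
- *$B<\infty$, the batch rule is arbitrary, and (S) and (M$_\alpha$) hold for some $\alpha\in(0,1]$.*

*Then, for $P_0$-almost every $x_0$ with $x_1\in M_0$ and every $\tau_0>0$, the flow is differentiable at $x_{t_0}$, and there is a subspace $V_{\tau_0}$ of dimension $d-m$ such that*
$$
\lambda_{\tau_0}(v)=-1\quad(v\in V_{\tau_0}\setminus\{0\}),\qquad \lambda_{\tau_0}(v)=0\quad(v\notin V_{\tau_0}).
$$
*For $v\notin V_{\tau_0}$, the angle between $D\Phi_{\tau,\tau_0}(x_{t_0})v$ and $T$ tends to zero. Moreover, $V_{\tau}\to\ker\Pi$ as $\tau\to\infty$.*

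*If $B<\infty$, the value $\tau_0=0$ is also allowed. If $B=\infty$, then $V_{\tau_0}=N$ and*
$$
D\Phi_{\tau,\tau_0}(x_{t_0})v=H_tH_{t_0}^{-1}v_T+e^{-(\tau-\tau_0)}v_N. \tag{8}
$$

*Proof.* For $B=\infty$, differentiate (3) and use Proposition 3.1. The identity $(1-t)H_{t_0}+(t-t_0)I_T=(1-t_0)H_t$ gives (8), and the other claims follow from it.

Let $B<\infty$. By (7), the variational equation is $\xi'=(\Pi-I+o(1))\xi$. We use a classical cone argument of Perron type (see [7]). For a nonzero solution, put
$$
a=\|\Pi\xi\|,\qquad c=\|(I-\Pi)\xi\|,\qquad r=\frac{c}{a+c}.
$$
Let $\delta(\tau):=(\|\Pi\|+\|I-\Pi\|)\,\|DQ_t(x_t)-\Pi\|$, so that $\delta\to0$. Almost everywhere, $|a'|\le\delta(a+c)$ and $|c'+c|\le\delta(a+c)$. Therefore
$$
|r'+r(1-r)|\le\delta,\qquad |(\log(a+c))'+r|\le2\delta. \tag{9}
$$
For $\epsilon\in(0,\frac12]$, choose $\tau_\epsilon$ after which $\delta\le\epsilon(1-\epsilon)/2$. After this time, $r'\le-\epsilon(1-\epsilon)/2$ whenever $r\in[\epsilon,1-\epsilon]$. Using this also for smaller values of $\epsilon$ gives:

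$(*)$ If $r(\tau)\le1-\epsilon$ at some $\tau\ge\tau_\epsilon$, then $r\le1-\epsilon$ from then on, and $r\to0$.

Thus either $r\to0$ or $r\to1$. By (9), the exponent is $0$ in the first case and $-1$ in the second. In the first case the angle with $T$ tends to zero. The solutions of the second kind, together with $0$, form a linear space $\mathcal V$, because a sum of two of them cannot have exponent $0$. Put $V_\tau:=\{\xi(\tau):\xi\in\mathcal V\}$.

By $(*)$, $V_\tau\cap T=\{0\}$ for $\tau\ge\tau_{1/2}$, so $\dim\mathcal V\le d-m$. Conversely, for each integer $j>\tau_{1/2}$, the solutions with $\xi(j)\in\ker\Pi$ form a space of dimension $d-m$. By $(*)$, its nonzero members have $r>\frac12$ on $[\tau_{1/2},j]$. A subsequential limit of these spaces has dimension $d-m$, and its nonzero members have $r\ge\frac12$ on $[\tau_{1/2},\infty)$. It is therefore contained in $\mathcal V$.

Finally, all nonzero members of $\mathcal V$ have $r>1-\epsilon$ after $\tau_\epsilon$. This proves $V_\tau\to\ker\Pi$. ∎

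Up to a null set of trajectories, the case $B=\infty$ contains [9, Theorem 3.2]; see the end of Appendix A. It also applies when (PS) fails everywhere. For example, take a Gaussian source and a positive density on a line that is essentially unbounded on every interval. The derivative of $\phi|_M$ is a Gaussian quantile function composed with the data distribution function, so $\phi|_M$ is $C^2$ on no interval.

For Hölder densities, we also obtain exact asymptotics and a statement about finite perturbations.

**Theorem 3.4.** *Use exact minibatch OT with $B<\infty$, and assume (S) and (M$_\alpha$). Suppose that $P_1=\rho\,\mathcal H^m|_M$ on an open neighborhood of $M$, with $\rho$ positive and locally Hölder. Then there is an open set $U$, containing almost every initial point whose trajectory ends in $M$, with the following properties.*

1. *$\Phi_{\tau,0}$ converges in $C^1_{\rm loc}(U)$ to a $C^1$ submersion $\Phi_\infty:U\to M$, and $\|\Phi_{\tau,0}-\Phi_\infty\|=O(e^{-\tau})$ locally uniformly.*
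2. *The conclusions of Theorem 3.3 hold at every $x_0\in U$, and $V_0=\ker D\Phi_\infty(x_0)$.*
3. *For $v\notin V_0$, $D\Phi_{\tau,0}(x_0)v$ has a nonzero limit in $T$. For $v\in V_0\setminus\{0\}$, $e^\tau D\Phi_{\tau,0}(x_0)v$ has a nonzero limit in $\ker\Pi$.*

The fibers of $\Phi_\infty$ thus foliate $U$ by stable manifolds of dimension $d-m$. The proof is in Appendix C.

## 4 Differences between Minibatch and Population OT-CFM

With a standard Gaussian source, the limiting projection is orthogonal for $B=1$, where $b_y=0$, and for $B=\infty$. This can fail at every batch size in between.

**Proposition 4.1.** *Let $P_0=N(0,I_d)$, and let $P_1$ have any density on an open hemisphere of the unit sphere. For exact minibatch OT with any $2\le B<\infty$, we have $\ker\Pi\ne N$ with positive probability.*

The two regimes also need different regularity. Call a measure *$C^2$-rectifiable of dimension $m$* if it is absolutely continuous with respect to $\mathcal H^m$ and concentrated on countably many $m$-dimensional $C^2$ submanifolds.

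**Theorem 4.2.** *Let $B=\infty$, let $M$ be a $C^1$ submanifold of dimension $1\le m<d$, and let $M_0\subset M$ be Borel. For almost every trajectory ending in $M_0$, all exponents belong to $\{0,-1\}$, and nonzero normal vectors have exponent $-1$. The following are equivalent.*

1. *For almost every such trajectory, all nonzero tangent vectors have exponent $0$.*
2. *$P_1|_{M_0}$ is $C^2$-rectifiable of dimension $m$.*

**Corollary 4.3.** *For every $\alpha\in(0,1)$ there is a $C^{1,\alpha}$ curve in $\mathbb R^2$ with the following property. Let $P_1$ be its normalized arc length, let $P_0=N(0,I_2)$, and use exact OT. The exponents are almost surely $(0,-1)$ for every finite $B$, and almost surely $(-1,-1)$ for $B=\infty$. Nevertheless, as $B\to\infty$, the minibatch trajectories converge in probability to the population trajectories, uniformly on $[0,1]$.*

Convergence of trajectories, even up to the terminal time, is therefore not enough to transfer exponents between the two regimes. Theorem 4.2 is proved in Appendix A, and the other two statements in Appendix C.

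## 5 Related work

**Stability of data manifolds.** The closest work is [9], from which we take the question, the time scale, the proximal form and formula (8). Chandramoorthy and de Clercq [6] give sufficient conditions for leading Lyapunov vectors to align with the data support. Wan et al. [18] prove terminal convergence of FM trajectories for the independent coupling. Khoo et al. [11] use normal contraction of an OT map as a hypothesis for local manifold estimation.

**Minibatch couplings.** Boïté, Delon and Nadjahi [5] prove consistency of the expected batch plan. They also prove well-posedness of its flow for a Gaussian source and a finitely supported target. Section 2.2 gives well-posedness, for almost every initial point, for all targets with a second moment. The convergence argument in Corollary 4.3 uses the cost inequality for rectified flows [14], in the spirit of the terminal-map estimates of [5].

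**Second-order convex analysis.** The use of Alexandrov's theorem to differentiate displacement interpolations goes back to McCann [15]. Gangbo and McCann [10] study convex potentials for measures on hypersurfaces. The necessity in Theorem 4.2 rests on Alberti's theorem [2]. Examples of $C^{1,\alpha}$ graphs that are not $C^2$-rectifiable are classical [12].

## 6 Conclusions

For a density on a $C^{1,1}$ manifold, the terminal spectrum of OT-CFM is the same at every batch size, and no assumption on the Brenier potential is needed. The batch size does affect the contracted directions and the regularity required of the manifold. Our finite-batch estimates are not uniform in $B$, and we leave open whether $C^1$ regularity suffices for finite $B$.

## Appendix A. Proofs for population OT

### A.1 The Alexandrov Hessian and the flow

Alexandrov's theorem [4, Theorems 1.1 and 1.2] says the following. At almost every interior point $x$ of the domain of a convex function $\Psi$, the gradient $S(x)$ exists and there is a symmetric $A=A(x)\succeq0$ with
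$$
\begin{aligned}
\Psi(x+h)&=\Psi(x)+\langle S(x),h\rangle+\tfrac12\langle Ah,h\rangle+o(\|h\|^2),\\
\sup_{y\in\partial\Psi(x+h)}&\|y-S(x)-Ah\|=o(\|h\|).
\end{aligned}\tag{10}
$$
The boundary of a convex set is Lebesgue null, so (10) holds at $P_0$-almost every $x_0$.

Fix such an $x_0$, and write $x_t+h=(1-t)z+ty$ with $y=Q_t(x_t+h)\in\partial\Psi(z)$. Monotonicity of $\partial\Psi$ gives $(1-t)\|z-x_0\|\le\|h\|$. Hence $y-x_1=A(z-x_0)+o(\|h\|)$, and
$$
DQ_t(x_t)=A\big((1-t)I+tA\big)^{-1}. \tag{11}
$$
By (3), the exponent is $-1$ on $\ker A\setminus\{0\}$ and $0$ off $\ker A$.

Let $M$ be a $C^1$ submanifold, and let $x_0$ also be a Lebesgue density point of $S^{-1}(M)$. Every vector $h$ is then a limit of $(z_j-x_0)/\epsilon_j$ with $\epsilon_j\downarrow0$ and $S(z_j)\in M$. By (10), $Ah\in T$. Thus
$$
\operatorname{range}A\subset T\quad\text{and}\quad N\subset\ker A\qquad P_0\text{-a.e. on }S^{-1}(M). \tag{12}
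$$

Since $\phi$ may take infinite values, we use, for large integers $R$, the finite convex functions
$$
\phi_R(y):=\sup_{\|z\|\le R}\{\langle z,y\rangle-\Psi(z)\}.
$$
If $x\in\partial\phi(y)$ and $\|x\|\le R$, then $x$ attains this supremum, so $x\in\partial\phi_R(y)$.

### A.2 Proof of Proposition 3.1

Cover $M$ by countably many $C^{1,1}$ parametrizations $\chi$ defined on balls. The function $\psi:=\phi_R\circ\chi$ is a supremum of functions with uniformly Lipschitz gradients. It is therefore semiconvex, and has a second-order expansion almost everywhere.

Since $P_1|_{M_0}\ll\mathcal H^m$, for $P_0$-almost every $x_0\in S^{-1}(M_0)$ we have $x_1=\chi(u)$, where $u$ is a point of second-order expansion for every $R$. Take $R>\|x_0\|$. The function
$$
v\longmapsto\psi(u+v)+\Psi(x_0)-\langle x_0,\chi(u+v)\rangle
$$
is nonnegative and vanishes at $0$. Its gradient at $0$ is thus zero, and it is at most $C\|v\|^2$ near $0$.

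For small $h$, the definition of $\phi_R$ gives $\Psi(x_0+h)\ge\langle x_0+h,\chi(u+v)\rangle-\psi(u+v)$. Consequently,
$$
\Psi(x_0+h)-\Psi(x_0)-\langle x_1,h\rangle\ge\langle h,\chi(u+v)-\chi(u)\rangle-C\|v\|^2.
$$
Choose $v=D\chi(u)^\top h/(2C)$ and compare with (10). This yields
$$
A\succeq\frac1{2C}D\chi(u)D\chi(u)^\top.
$$
Together with (12), it shows that $\operatorname{range}A=T$. Now put $H=(A|_T)^{-1}$ in (11). ∎

### A.3 Proof of Theorem 4.2

The first assertion was proved in A.1. By (12), condition 1 says that $\operatorname{rank}A=m$ almost everywhere on $S^{-1}(M_0)$. If condition 2 holds, this follows by applying A.2 to each of the $C^2$ submanifolds.

For the converse, let $F$ be the set of $x\in S^{-1}(M)$ where (10) holds and $\operatorname{range}A(x)=T_{S(x)}M$. It suffices to show that $S_\#(P_0|_F)$ is $C^2$-rectifiable of dimension $m$.

Alberti's theorem [2] states that, for a finite convex function on $\mathbb R^d$, the set where the subdifferential has dimension at least $d-m$ is covered by countably many $m$-dimensional $C^2$ submanifolds, up to an $\mathcal H^m$-null set. Apply it to every $\phi_R$. We obtain a countable union $\Sigma$ of such submanifolds with $\dim\partial\phi(y)<d-m$ for $\mathcal H^m$-almost every $y\notin\Sigma$. For these $y$, the fiber $S^{-1}(y)\subset\partial\phi(y)$ is $\mathcal H^{d-m}$-null.

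We may assume that $M$ is a $C^1$ graph. Let $p:\mathbb R^d\to\mathbb R^m$ be the projection onto its base, and let $y(u)$ be the point of $M$ above $u$. By (10), $F$ is a countable union of measurable sets $F_j$ on which $S$ is Lipschitz. A Lipschitz extension of $p\circ S|_{F_j}$ has derivative $pA$ almost everywhere on $F_j$, so its $m$-dimensional Jacobian $J$ is positive there. For Borel $L\subset M$, the coarea formula [8, §3.4] gives
$$
\int_{F_j\cap S^{-1}(L)}J\,dx=\int_{p(L)}\mathcal H^{d-m}\big(F_j\cap S^{-1}(y(u))\big)\,du.
$$
The right side vanishes if $\mathcal H^m(L)=0$, and also if $L=M\setminus\Sigma$. In both cases $P_0(F\cap S^{-1}(L))=0$, as required. ∎

By the conclusion of [9, Theorem 3.2], almost every trajectory satisfying its hypotheses starts in $F$. Such trajectories therefore end almost surely in the part of $P_1|_M$ that is absolutely continuous with respect to $\mathcal H^m$, where Theorem 3.3 applies.

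## Appendix B. Proof of Proposition 3.2

### B.1 Rescaled dynamics

Let $(Z,Y)\sim\bar\pi_B$, and put
$$
s=\frac{1-t}{t},\qquad\theta=-\log s,\qquad w=\frac{x_t}t,\qquad W_s=Y+sZ.
$$
At each time, $w$ has the law of $W_s$. With $\widetilde Q_s(w):=Q_t(tw)=\mathbb E[Y\mid W_s=w]$, equation (2) becomes
$$
\frac{dw}{d\theta}=\widetilde Q_s(w)-w,\qquad\text{or}\qquad\frac{dw}{ds}=\mathbb E[Z\mid W_s=w]. \tag{13}
$$
For $y\in M$, let $\mu_{s,y}(L):=s^{-m}P_1(y+sL)$ and
$$
F_{s,y}(\zeta):=\frac{\widetilde Q_s(y+s\zeta)-y}{s}
=\frac{\int a\,k(\zeta-a,y+sa)\,\mu_{s,y}(da)}{\int k(\zeta-a,y+sa)\,\mu_{s,y}(da)}. \tag{14}
$$
Along a trajectory, $\zeta:=(w-x_1)/s=(x_t-tx_1)/(1-t)$ satisfies
$$
\frac{d\zeta}{d\theta}=F_{s,x_1}(\zeta),\qquad DQ_t(x_t)=t^{-1}DF_{s,x_1}(\zeta). \tag{15}
$$
Integrating the second equation in (13) over $(0,s)$ gives $\mathbb E\|\zeta\|\le\mathbb E\|Z\|$ at every time. By Fatou's lemma,
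$$
\liminf_{\theta\to\infty}\|\zeta\|<\infty\qquad\text{almost surely}. \tag{16}
$$

### B.2 Blow-up of the denoiser

**Lemma B.1.** *For $P_1$-almost every $y\in M_0$, $F_{s,y}\to F_y$ in $C^1_{\rm loc}(\mathbb R^d)$ as $s\downarrow0$, where $F_y(\zeta):=\zeta_T-b_y(\zeta_N)$.*

*Proof.* Write $P_1|_{M_0}=\rho\,\mathcal H^m|_M$, and let $\mathbb B_R$ be the closed ball of radius $R$ about $0$. By Lebesgue–Besicovitch differentiation [8, §1.7], $P_1$-almost every $y\in M_0$ is a $P_1$-density point of $M_0$ and a Lebesgue point of $\rho$ on $M$, with $0<\rho(y)<\infty$. At such a point,
$$
\mu_{s,y}\to\rho(y)\mathcal H^m|_T\ \text{ vaguely},\qquad \mu_{s,y}(\mathbb B_R)\le C_yR^m\quad(s,R>0).
$$
The map $y'\mapsto k(\cdot,y')$ is bounded and measurable with values in the separable space $C^1(\mathbb B_{2R})$. Apply the same differentiation theorem to its distance from each member of a countable dense set. For almost every $y\in M_0$ and all integers $R$, this gives
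$$
\int_{\mathbb B_R}\|k(\cdot,y+sa)-k(\cdot,y)\|_{C^1(\mathbb B_{2R})}\,\mu_{s,y}(da)\to0. \tag{17}
$$

Consider the numerator and denominator of (14), and their first derivatives, for $\|\zeta\|\le R/2$. By Lemma 2.1 and a sum over dyadic annuli, the region $\|a\|>R$ contributes $O(R^{m-d-2})$, uniformly in $s$. On $\mathbb B_R$, (17) lets us replace $k(\cdot,y+sa)$ by $k(\cdot,y)$. The resulting integrands are bounded and equicontinuous, so their integrals converge uniformly in $\zeta$.

Let $s\downarrow0$ and then $R\to\infty$. The limiting denominator is continuous and positive. The substitution $a\mapsto\zeta_T-a$ identifies the limiting quotient as $F_y$. ∎

To use this lemma along a trajectory, we must show that $\zeta$ stays bounded at all late times. We treat the normal and tangential components in turn.

### B.3 Convergence of the normal coordinate

By a countable covering and a rotation, we may assume that $M$ is an open part of the graph of a compactly supported $C^{1,\alpha}$ map $f:\mathbb R^m\to\mathbb R^{d-m}$. For $w=(w^{(1)},w^{(2)})$, put
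$$
g(w):=w^{(2)}-f(w^{(1)}),\qquad n:=g(w)/s.
$$
Then $g$ is $L$-Lipschitz for some $L$, and $Dg$ is $\alpha$-Hölder. On $M$, we have $g=0$ and $\ker Dg=T$.

**Lemma B.2.** *Almost surely on $\{g(x_1)=0\}$, $n$ converges to a finite limit $n_\infty$.*

*Proof.* By (13),
$$
\frac{dn}{d\theta}=\frac1s\,\mathbb E\big[g(W_s)+Dg(W_s)(Y-W_s)\,\big|\,W_s=w\big].
$$
The expression inside the expectation differs from $g(Y)$ by at most $C(s\|Z\|)^{1+\alpha}$. Also, $\|g(W_s)\|\le Rs$ implies $\|g(Y)\|\le s(R+L\|Z\|)$. Since $w$ has the law of $W_s$,
$$
\begin{aligned}
\mathbb E\int_0^\infty\mathbf 1_{\{\|n\|\le R\}}\Big\|\frac{dn}{d\theta}\Big\|\,d\theta
&\le\mathbb E\int_0^1\Big(\mathbf 1_{\{\|g(Y)\|\le s(R+L\|Z\|)\}}\frac{\|g(Y)\|}{s}+Cs^\alpha\|Z\|^{1+\alpha}\Big)\frac{ds}s\\
&\le R+L\,\mathbb E\|Z\|+\frac C\alpha\,\mathbb E\|Z\|^{1+\alpha}<\infty.
\end{aligned}
$$
So, almost surely, the time integral on the left is finite for every integer $R$.

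If $g(x_1)=0$, then $\|n\|\le L\|\zeta\|$. By (16), there is an integer $R$ with $\liminf\|n\|<R-1$. Choose a time at which $\|n\|<R-1$ and the remaining part of the integral is less than $1$. After that time, $\|n\|$ cannot reach $R$. Hence $n$ has finite variation from then on, and converges. ∎

For $x_1\in M_0$, define $\nu\in N$ by $Dg(x_1)\nu=n_\infty$. For continuous, compactly supported $h$, let $s\downarrow0$ in the identity $\mathbb E\,h(w,n)=\mathbb E\,h(W_s,g(W_s)/s)$. Endpoints off the graph contribute nothing, since the second argument diverges for them. We obtain
$$
\mathbb E[h(x_1,n_\infty);\,g(x_1)=0]=\mathbb E[h(Y,Dg(Y)Z);\,g(Y)=0].
$$
This proves the assertion on the law of $(x_1,\nu)$.

### B.4 Convergence of the tangential coordinate

Fix a trajectory satisfying (16) and Lemma B.2 whose endpoint $y=x_1\in M_0$ satisfies Lemma B.1. Since $x_1\sim P_1$, this excludes only a null set. Put $\eta:=\zeta-\nu-b_y(\nu)$. By (16), there are $R$ and $\theta_j\to\infty$ with $\|\eta(\theta_j)\|\le R$.

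At times when $\|\eta\|\le R+2$, we have $n=Dg(y)\zeta+O(s^\alpha)$, and therefore $\eta_N=o(1)$. At those times, (15) and Lemma B.1 give $d\eta_T/d\theta=\eta_T+o(1)$. So for each $\epsilon\in(0,1)$ there is $\theta_\epsilon$ such that
$$
\theta\ge\theta_\epsilon,\ \ \|\eta\|\le R+2\quad\Longrightarrow\quad\|\eta_N\|\le\epsilon,\ \ \Big\|\frac{d\eta_T}{d\theta}-\eta_T\Big\|\le\epsilon.
$$

The tangential equation contracts backward in time. Integrating backward from $\theta_j$, for as long as these conditions hold, gives
$$
\|\eta(\theta)\|\le Re^{-(\theta_j-\theta)}+2\epsilon<R+2.
$$
By continuity, this bound holds on all of $[\theta_\epsilon,\theta_j]$. Letting $j\to\infty$ gives $\|\eta(\theta)\|\le2\epsilon$ for $\theta\ge\theta_\epsilon$.

Thus $\zeta\to\nu+b_y(\nu)$. The second limit in (7) now follows from (15) and Lemma B.1. ∎

## Appendix C. Proofs for exact minibatch OT

Let $B\ge2$. Take sources $u_1=0,u_2,\dots,u_B$ and targets $Y_1=y,Y_2,\dots,Y_B$, where $Y_2,\dots,Y_B$ are independent with law $P_1$. Optimal permutations maximize the score $\sum_l\langle u_l,Y_{\sigma(l)}\rangle$. Let $\Gamma(y)$ be the best score with $\sigma(1)=1$ minus the best score with $\sigma(1)\ne1$. We use the following observation.

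$(\dagger)$ If $\sigma(1)=1$ and $\sigma'(l)=1$ with $l\ge2$, the difference of their scores is affine in $u_l$, with slope $Y_{\sigma(l)}-y$.

If $y$ is not an atom of $P_1$, these slopes are almost surely nonzero. Ties then have measure zero, and
$$
q(u,y)=B\,\mathbb P(\Gamma(y)>0)\qquad\text{for almost every }u. \tag{18}
$$

### C.1 Proof of Theorem 3.4

**Step 1: Hölder continuity of the coupling.** Let $K\subset M$ be compact. Then $P_1(y+\mathbb B_r)\le Cr^m$ for all $y\in K$ and $r>0$. Take $y,y'\in K$ with $\epsilon:=\|y-y'\|\in(0,1]$. Draw $u_2,\dots,u_B$ independently of each other and of the targets, with density proportional to $\omega$.

Outside an event of probability $O(\epsilon^{1/3})$,
$$
\max_l\|u_l\|\le\epsilon^{-1/3},\qquad\min_{l\ge2}\|Y_l-y\|\ge\epsilon^{1/3}.
$$
Since $|\Gamma(y)-\Gamma(y')|\le\epsilon\max_l\|u_l\|$, a change of sign then requires $|\Gamma(y)|\le\epsilon^{2/3}$. The one-dimensional marginals of $\omega$ are bounded. By $(\dagger)$ and a union bound over pairs of permutations, this event has probability $O(\epsilon^{1/3})$.

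By (18), $\int|q(u,y)-q(u,y')|\prod_l\omega(u_l)\,du\le C\epsilon^{1/3}$. Using $\omega(z+u)\le(1+\|z\|)^{d+3}\omega(u)$ in (4), we get
$$
\|D_z^jk(z,y)-D_z^jk(z,y')\|\le C(1+\|z\|)^C\|y-y'\|^{1/3},\qquad j=0,1. \tag{19}
$$
For $B=1$ this is trivial, since $k=p_0$.

**Step 2: A rate for the blow-up.** We claim that, for some $\beta\in(0,\alpha)$, every $R$ and all small $s$,
$$
\sup_{y\in K}\|F_{s,y}-F_y\|_{C^1(\mathbb B_R)}\le Cs^\beta,\qquad\sup_{y\in K}\|F_y\|_{C^2(\mathbb B_R)}\le C. \tag{20}
$$
Split the integrals in (14), and their derivatives, at $\|a\|=s^{-\gamma}$ for a small $\gamma>0$. The outer part is $O(s^\gamma)$, as in Lemma B.1.

In the inner part, $\mu_{s,y}$ lives on a graph over $T$ of height $O(s^\alpha\|a\|^{1+\alpha})$. Its density in the coordinates of $T$ is $\rho(y)+O((s\|a\|)^{\alpha'})$ for some $\alpha'>0$. Flatten the graph, and freeze both the density and the second argument of $k$ at $y$. By Lemma 2.1 and (19), applied on a slightly larger compact set, the error is $O(s^{\min(\alpha,\alpha',1/3)-C\gamma})$. This is a positive power of $s$ when $\gamma$ is small.

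Finally, $k$ is positive and jointly continuous on $\mathbb R^d\times K$, and $\rho$ is bounded below on $K$. The limiting denominators are therefore uniformly bounded below. This proves (20).

**Step 3: An open set of trajectories.** Take a trajectory satisfying Proposition 3.2, with endpoint $y_*\in M$. Use the graph coordinates of B.3 near $y_*$, and let $K$ be a compact neighborhood of $y_*$ in $M$ within this graph. Put
$$
p=(w^{(1)},f(w^{(1)})),\qquad\hat n=(0,n).
$$
Then $w=p+s\hat n$, $Dg(w)=Dg(p)$ and $Dg(p)\hat n=n$. While $p\in K$ and $\|n\|\le R$, equations (13) and (20) give
$$
\frac{dw}{d\theta}=s\big(F_{s,p}(\hat n)-\hat n\big)=O(s),\qquad
\frac{dn}{d\theta}=Dg(p)F_{s,p}(\hat n)=O(s^\beta).
$$
The last bound uses $F_p(\hat n)\in T_pM=\ker Dg(p)$. Both bounds are integrable in $\theta$.

Along the reference trajectory, $p\to y_*$ and $n\to n_\infty$. Take $R=\|n_\infty\|+2$ and a sufficiently late time. By continuous dependence, there is a neighborhood $U_0$ of the initial point whose trajectories satisfy $p\in K$ and $\|n\|\le R$ from that time on.

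Uniformly on $U_0$, we then have $\|w-x_1\|=O(s)$ and $\|n-n_\infty\|=O(s^\beta)$, where $x_1$ and $n_\infty$ now depend on the trajectory. Hence $\zeta$ is bounded and $\zeta_N=\nu+O(s^\beta)$. Since $DF_{x_1}(\zeta)$ depends only on $\zeta_N$, (15) and (20) yield
$$
DQ_t(x_t)=\Pi+O(e^{-\beta\tau}),\qquad\|\Pi\|\le C,
$$
uniformly on $U_0$. The proof of Theorem 3.3 thus applies at every point of $U_0$. Let $U$ be the union of these neighborhoods.

**Step 4: Convergence of derivatives.** Now $\delta=O(e^{-\beta\tau})$ in (9), so $D\Phi_{\tau,0}$ is locally uniformly bounded on $U$. The variational equation gives
$$
\frac{d}{d\tau}\,\Pi D\Phi_{\tau,0}=O(e^{-\beta\tau}),\qquad(I-\Pi)D\Phi_{\tau,0}=O(e^{-\beta\tau}).
$$
Thus $\Phi_{\tau,0}$ converges in $C^1_{\rm loc}(U)$.

By (9), $r(1-r)$ is integrable. If $v\notin V_0$, then $r$ is integrable, so $a+c$ has a positive limit. Hence $\xi$ has a nonzero limit in $T$.

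If $v\in V_0\setminus\{0\}$, then $1-r$ is integrable, so $e^\tau(a+c)$ has a positive limit. In this case $e^\tau\Pi\xi\to0$ and $(e^\tau(I-\Pi)\xi)'=O(\delta)$. Hence $e^\tau\xi$ has a nonzero limit in $\ker\Pi$.

In particular, $D\Phi_\infty$ has kernel $V_0$ and rank $m$. ∎

### C.2 Proof of Proposition 4.1

Here $N_yM=\mathbb Ry$. By (4) and (18), $k(z,y)=p_0(z)\kappa(z,y)$, where $\kappa(z,y)/B$ is the probability that $z$ is matched with $y$ when the rest of the batch is random.

Replace $z$ by $z+ry$. This adds $r$ to the score of each matching that pairs $z$ with $y$. It adds $r\langle y,Y_l\rangle$ to the score of a matching that pairs $z$ with $Y_l$, and $\langle y,Y_l\rangle<1$ almost surely. Thus $r\mapsto\kappa(z+ry,y)$ is nondecreasing, with limits $0$ and $B$ at $-\infty$ and $+\infty$.

The Gaussian density factorizes over $T\oplus N$ and is even. Dominated convergence in (6), and the monotonicity just shown, therefore give
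$$
\lim_{r\to+\infty}b_y(ry)=0,\qquad\ell(y):=\mathbb E[\langle Z,y\rangle\mid Y=y]>0.
$$

Suppose that $\ker\Pi=N$ almost surely, that is, $Db_{x_1}(\nu)=0$. By Proposition 3.2, the conditional law of $\nu$ given $x_1$ has a positive density on $N$. So, for $P_1$-almost every $y$, $b_y$ is constant, and hence zero.

It follows that $\mathbb E[Z\mid Y]=\ell(Y)Y$. Since $Y$ lies in an open hemisphere and $\ell>0$, this gives $\mathbb EZ\ne0$, a contradiction. ∎

### C.3 Proof of Corollary 4.3

**The curve.** Let $X$ be a fractional Brownian motion with Hurst index $h\in(\alpha,1)$. Its paths are locally $\alpha$-Hölder. For fixed $u$ and $K$,
$$
\mathbb P\big(|X(u+v)-X(u)|\le K|v|\big)\le CK|v|^{1-h}\to0\qquad(v\to0).
$$
By Fatou's lemma and Fubini's theorem, we can fix a path with the following property. For almost every $u$ and every integer $K$, the set $\{v:|X(u+v)-X(u)|\le K|v|\}$ has lower density $0$ at $0$.

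Let $M$ be the graph of $f(u)=\int_0^uX$ over $(0,1)$. Suppose a $C^2$ curve meets $M$ in positive length. At a density point of the intersection the tangents agree, so this curve is locally the graph of a $C^2$ function $\tilde f$. Then $f=\tilde f$, and hence $X=\tilde f'$, on a set of positive measure. Almost every density point of that set contradicts the choice of $X$.

Thus $P_1$ gives no mass to any $C^2$ curve. By A.3, $P_0(F)=0$, so (12) gives $A=0$ almost everywhere. The population exponents are $(-1,-1)$. For finite $B$, Theorem 3.3 gives $(0,-1)$.

**Convergence of trajectories.** Since $P_1$ has compact support, we may take $\Psi$ Lipschitz on $\mathbb R^d$. By (10), there is a measurable $L\ge1$, finite almost everywhere, such that
$$
\Psi(x+v)\le\Psi(x)+\langle S(x),v\rangle+\tfrac12L(x)\|v\|^2\qquad\text{for all }v.
$$
Conjugating gives $\Psi(x)+\phi(y)-\langle x,y\rangle\ge\|y-S(x)\|^2/(2L(x))$. Under any coupling of $P_0$ and $P_1$, twice the integral of the left side is the excess of $\mathbb E\|y-x\|^2$ over $W_2^2:=W_2^2(P_0,P_1)$.

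Let $x_t$ be the minibatch trajectory and $x_t^\star$ the population trajectory from the same $x_0$. We have
$$
\sup_{t\le1}\|x_t-x_t^\star\|\le\|x_1-S(x_0)\|+\Big(\int_0^1\|\dot x_t-(x_1-x_0)\|^2dt\Big)^{1/2}.
$$
By the Cauchy–Schwarz inequality and (5),
$$
\begin{aligned}
\mathbb E\,\frac{\sup_{t\le1}\|x_t-x_t^\star\|^2}{1+L(x_0)}
&\le\big(\mathbb E\|x_1-x_0\|^2-W_2^2\big)+\mathbb E\int_0^1\|\dot x_t-(x_1-x_0)\|^2dt\\
&=\mathbb E\int_0^1\|\dot x_t\|^2dt-W_2^2\ \le\ \int\|y-z\|^2d\bar\pi_B-W_2^2.
\end{aligned}
$$
The last quantity tends to zero as $B\to\infty$ whenever both marginals have a moment of order greater than two [5, Section 3.2]. This proves convergence in probability. ∎
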